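# Sharp Thresholds for Benign Overfitting in Token Selection of Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention layer can memorize a wrong label by changing only the token it attends to. Sakamoto and Sato (2025) proved that this is harmless at one exponentially late step of gradient descent, provided the class signal satisfies $\|\mu\|\gtrsim\sigma d^{3/8}$ up to a logarithmic factor. We analyze the same model at every step. Overfitting stays benign forever when $n\|\mu\|^4\gg\sigma^4d$. When this ratio is bounded, overfitting is benign for an exponentially long time and then becomes harmful, with a limiting error that we compute. At low signal-to-noise ratio (SNR), these results hold for every noise rate below $1/2$, and benign overfitting needs no exponential waiting time. At high SNR, with sufficiently weak confusing tokens, the "not overfitting" phase is temporary. It lasts $\exp(Jn\,\mathrm{SNR}^2)$ units of time, up to polynomial factors, where $J$ is an explicit multiple of a Kullback–Leibler divergence.

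## 1 Introduction

Attention decides which tokens of a sequence reach the classifier. Work on its implicit bias shows that, under suitable conditions, gradient descent approaches a max-margin separator between selected and unselected tokens (Tarzanagh et al., 2023; Vasudeva et al., 2024). With label noise, clean and mislabeled examples ask for different tokens, and it is not clear that a separator serving both will generalize.

Sakamoto and Sato (2025) studied this problem for a one-layer attention model with a fixed pretrained head. For $n\,\mathrm{SNR}^2\to\infty$, they found a step at which only the clean examples are fitted. For $n\,\mathrm{SNR}^2\to0$, they found a step, exponentially large in $1/(n\,\mathrm{SNR}^2)$, at which all examples are fitted. The test error is small at both steps. Their theorem has no converse and does not describe later training. This leaves two questions:

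(Q1) *When does token selection memorize the noisy labels?*

(Q2) *How much signal is necessary and sufficient for the memorization to remain harmless?*

**Contribution.** We answer both for the same data, model and algorithm (Theorem 4.1).

- We lower the signal requirement from $\sigma d^{3/8}$ to $\sigma(d/n)^{1/4}$, prove the guarantee at all steps simultaneously, and give a matching lower bound.
- At low SNR, we remove the exponential waiting time and allow every noise rate $\eta<1/2$.
- We cover the critical regime $n\,\mathrm{SNR}^2\asymp1$. In a range of high SNR, we show that the noisy labels are eventually fitted and find the exact exponential rate of the delay.

| Paper | Head | Label noise | Steps covered | Benign overfitting when | Converse |
|---|---|---|---|---|---|
| Jiang et al. (2024) | trained values | no | finite horizon | $n\,\mathrm{SNR}^2\gtrsim1$ | for test loss |
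| Zhang et al. (2025) | trained | yes | finite horizon | $n\,\mathrm{SNR}^2\gtrsim1$ | for test loss |
| Magen et al. (2025) | trained | yes | two steps | $n\,\mathrm{SNR}^2\gtrsim1$ | for the max-margin rule |
| Sakamoto and Sato (2025) | fixed | yes | finite horizon | $\lVert\mu\rVert\gg\sigma d^{3/8}$, $n\,\mathrm{SNR}^2\ll1$ | none |
| This paper | fixed | yes | all | $\lVert\mu\rVert\gg\sigma(d/n)^{1/4}$ | for test error |

*Table 1. Benign overfitting in attention, omitting logarithms and side conditions. Only the last two rows share a model.*

## 2 Related Work

**Token selection in attention.** Tarzanagh et al. (2023) introduced the max-margin token separator. Their global convergence theorem, like that of Vasudeva et al. (2024), assumes that all non-optimal tokens of an example have the same score. Mislabeled examples violate this assumption here. In our setting, the dynamics of a single example resemble softmax policy gradient, and we borrow from Mei et al. (2020) the idea of measuring progress by the probability of the best action.

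**Benign overfitting.** The threshold $n\|\mu\|^4\asymp\sigma^4d$ is known for linear max-margin classifiers (Cao et al., 2021) and two-layer ReLU convolutional networks (Kou et al., 2023). We establish it for token selection. The transformer results of Jiang et al. (2024), Zhang et al. (2025) and Magen et al. (2025) also train weights outside the softmax, and they place the transition at $n\,\mathrm{SNR}^2\asymp1$. Zhang et al. (2026) study adversarial training. Appendix A gives a detailed comparison with Sakamoto and Sato (2025), the closest work.

## 3 Problem Setting

The data, model and algorithm are those of Sakamoto and Sato (2025).

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, $\mathbb S$ for the softmax, and $\|\cdot\|$ for the Euclidean or operator norm. The divergence between Bernoulli laws with means $a$ and $b$ is $\mathrm{KL}(a\|b)$. Positive constants $c,C$, including those hidden in $O(\cdot)$ and $\asymp$, may change between lines. They depend only on the parameters $T,\eta,\Gamma$ introduced below.

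### 3.2 Data Model

**Definition 3.1.** Let $\mu_{+1},\mu_{-1}\in\mathbb R^d$ be orthogonal with common norm $\|\mu\|$. Partition $\{3,\dots,T\}$ into possibly empty sets $\mathcal W$ and $\mathcal I$. Draw $Y^*$ uniformly from $\{\pm1\}$ and independent vectors $\epsilon_t\sim N(0,\sigma^2I_d)$. The input $X=(x_1,\dots,x_T)^\top$ consists of:

- a relevant token $x_1=\mu_{Y^*}+\epsilon_1$;
- a confusing token $x_2=\rho\mu_{-Y^*}+\epsilon_2$;
- weakly relevant tokens $x_t=\rho\mu_{Y^*}+\epsilon_t$ for $t\in\mathcal W$;
- irrelevant tokens $x_t=\epsilon_t$ for $t\in\mathcal I$.

Independently, the observed label is $Y=-Y^*$ with probability $\eta$, and $Y=Y^*$ otherwise.

The training set consists of $n$ independent examples $(X^{(i)},Y^{(i)})$. An example is *noisy* if its label was flipped and *clean* otherwise. Its *class* is its true label. We set

$$
\mathrm{SNR}=\frac{\|\mu\|}{\sigma\sqrt d},\qquad \kappa=n\,\mathrm{SNR}^2,\qquad \bar\kappa=2+\kappa,\qquad \Xi=\frac{n\|\mu\|^4}{\sigma^4d}.
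$$

### 3.3 Attention Model

The predictor is

$$f(X)=\nu^\top X^\top\mathbb S(XW^\top p),$$

with trainable $W\in\mathbb R^{d\times d}$ and $p\in\mathbb R^d$. The head $\nu\ne0$ is fixed. For a constant $\Gamma$, it satisfies

$$\|\nu\|\|\mu\|\le\Gamma,\qquad \gamma_k:=k\,\nu^\top\mu_k\ge\|\nu\|\|\mu\|/\Gamma\quad(k=\pm1).$$

### 3.4 Gradient-descent Training

The entries of $W(0)$ and $p(0)$ are independent centered Gaussians with variances $\sigma_w^2$ and $\sigma_p^2$. Both are trained by gradient descent with step size $\alpha$ on

$$\frac1n\sum_i\log\big(1+e^{-Y^{(i)}f(X^{(i)})}\big).$$

Let $f_\tau$ be the predictor at step $\tau$. Example $i$ is *fitted* if $Y^{(i)}f_\tau(X^{(i)})>0$. The test error is $\mathrm{Err}(\tau)=\Pr[Y^*f_\tau(X)\le0]$ for a fresh example. We measure time by $\beta\tau$ and its logarithm $l(\tau)$, where

$$\beta=\frac{\alpha\|\nu\|\|\mu\|\sigma^2d^2(\sigma_w^2+\sigma_p^2)}{n},\qquad l(\tau)=\log(2+\beta\tau).$$

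### 3.5 Assumption on Parameters

Assumption (A1) makes the noise vectors nearly orthogonal. (A2) makes the confusing token weak but visible to the head. It is our only lower bound on the signal, and it permits $\|\mu\|/\sigma$ to be polylogarithmic. (A3)–(A5) give a stable step size, concentrated class counts and nearly uniform initial attention. (A6) requires a small noise rate only outside the low-SNR regime.

Let $\delta\in(0,1)$, $\iota=\log(Tn/\delta)$ and $Q=\bar\kappa^{C_*}$, where $C_*$ is a large constant. Thus $Q$ is bounded whenever $\kappa$ is. We assume

$$
\begin{aligned}
&d\ge Qn^3\log^6(1/\rho), &&\text{(A1)}\\
&Q\sigma\sqrt\iota/\|\mu\|\le\rho\le1/Q, &&\text{(A2)}\\
&0<\alpha\le1/(Q\sigma d), &&\text{(A3)}\\
&n\ge Q\log(d/\delta), &&\text{(A4)}\\
&(n/d)^{1/4}\le\sigma d(\sigma_w^2+\sigma_p^2)\le1/(Q\sqrt\iota), &&\text{(A5)}\\
&\kappa\le\kappa_0\quad\text{or}\quad\eta\le1/(10T). &&\text{(A6)}
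\end{aligned}
$$

## 4 Main Results

Let $l_*=\sqrt{d/n}\,\log(1/\rho)$ and $\pi_k=1/(1+e^{\gamma_k})$. Define

$$
J_k=\frac{T-1}{2T}\,\mathrm{KL}(\eta\|\pi_k)\,\mathbf 1\{\eta<\pi_k\},\qquad J=\max\{J_{+1},J_{-1}\}.
$$

With independent standard Gaussians $g_1,\dots,g_T$, define

$$
\theta=\frac{T-1-T\eta}{2\sqrt{T(T-1)}}\sqrt\Xi,\qquad
\mathcal R(\theta)=\frac{1+|\mathcal I|/2}{T-1}\,\Pr\Big[\theta+g_1<\max_{t\ge2}g_t\Big].
$$

**Theorem 4.1.** *Fix $T\ge2$, $\eta\in(0,1/2)$, $\Gamma$ and $\varepsilon>0$. There are constants $\kappa_0,c,C>0$ depending only on $(T,\eta,\Gamma)$, and $C_*$ depending also on $\varepsilon$, such that under (A1)–(A6) the following hold together with probability at least $1-\delta$.*

1. ***(Time of overfitting)*** *Every clean example is fitted at every step. No noisy example of class $k$ is fitted while $\beta\tau\le c\,e^{J_k\kappa}/\bar\kappa$. All examples are fitted at every step with*
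$$\beta\tau\ge C\big(\bar\kappa\,e^{J\kappa}+\rho^{-2-C\min\{\kappa,1\}}\big).$$

2. ***(Benign overfitting)*** *For every $\tau\ge0$,*
$$\mathrm{Err}(\tau)\le\frac\delta n+T\exp\Big(-c\,\Xi-c\,\frac{l_*^2}{l(\tau)^2}\Big).$$

3. ***(Harmful overfitting)*** *Whenever $l(\tau)\ge Cl_*$, we have $\mathrm{Err}(\tau)\ge ce^{-C\Xi}-\delta/n$. Moreover,*
$$\limsup_{\tau\to\infty}\big|\mathrm{Err}(\tau)-\mathcal R(\theta)\big|\le\varepsilon.$$

Along any sequence of admissible problems with $n\to\infty$, the long-run error therefore tends to zero if and only if $\Xi\to\infty$.

**Remark 4.2 (Temporary benign overfitting).** Suppose $\Xi$ is bounded. The model interpolates after $\rho^{-O(1)}$ units of time, and its error stays small while $l(\tau)\ll l_*$. The error is bounded below once $l(\tau)\ge Cl_*$. For $\Xi\to0$, its long-run value is approximately $(1+|\mathcal I|/2)/T$, the error of selecting a token uniformly at random.

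**Remark 4.3 (Delayed memorization).** If $\kappa\to\infty$ and $\log(1/\rho)=o(\kappa)$, the first interpolating step satisfies $\log(\beta\tau)=J\kappa+o(\kappa)$. The number $\pi_k$ is the probability that the head assigns to the wrong label when it sees $\mu_k$. The delay is thus exponential exactly when the head overestimates the noise rate for some class.

**Remark 4.4 (Grokking).** The pretrained head already classifies well under uniform attention, and Part 2 says when training preserves this. Under the low-SNR assumptions of Sakamoto and Sato, it gives $\mathrm{Err}(\tau)\le\delta$ at every step. The slow growth of attention to the signal that they identify therefore causes no delay in classification accuracy.

### 4.1 Key Techniques

**Factorized dynamics at all times.** Harmful overfitting begins after the weights have moved far from initialization. Each gradient step multiplies $[W,p]$ by a matrix that almost preserves an indefinite quadratic form. It follows that $W^\top p$ moves by a nearly isotropic gradient step plus a radial step (Lemma C.1). For gradient flow in linear networks, such formulas follow from the conservation law of Du et al. (2018); see Kunin et al. (2024). We prove a discrete version for Gaussian initialization whose relative error does not grow with time.

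**Signal versus memorization.** In the spirit of the signal–noise decomposition of Cao et al. (2022), we expand the learned query in the training tokens. Within one class, let $\lambda$ be the logit of the class signal. Let $x$ be the difference between clean and noisy examples in their log-odds of attending to the relevant token. At high SNR, while $\lambda$ is large,

$$\frac{d\lambda}{dx}\approx\kappa\,\frac{T-1}{2T}\Big(\frac1{1+e^{\gamma_k+x}}-\eta\Big).$$

So $\lambda$ rises to about $J_k\kappa$ and then falls. Gradients have size $e^{-\lambda}$, which gives the time scale in Part 1 (Lemma C.3).

**The limiting selector.** A convex potential prevents a noisy example from getting stuck on a suboptimal token (Lemma C.4). Once every example attends to its best token, a comparison with the dual solution shows that the query stays close in direction to the max-margin separator (Lemma C.5). This step adapts the arguments of Soudry et al. (2018) and Ji and Telgarsky (2021). The test error then reduces to a Gaussian calculation.

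## 5 Conclusion

In token selection with a fixed head, $n\,\mathrm{SNR}^2$ governs when noisy labels are memorized, while $n\|\mu\|^4/(\sigma^4d)$ governs whether this is ultimately harmful. We have not optimized the dimension requirement (A1). For large $\kappa$, we need $\rho$ and the initialization to be polynomially small in $\kappa$. The long-time behavior for fixed $\rho$ and $\kappa\to\infty$ is not settled here.

# Appendix

## A Comparison with Existing Work

**Low SNR.** Fix the noise rate. The hypotheses of Theorem 4.1(2) of Sakamoto and Sato (2025), with their constant $C$ large enough, imply ours.

Indeed, their conditions $\kappa=o(1)$ and $\|\mu\|\ge C\sigma d^{3/8}\iota$ give $d\ge C^8n^4\iota^8$. Together with $1/\rho\le\|\mu\|/\sigma\le\sqrt d$, this gives (A1). Their initialization has $\sigma d(\sigma_w^2+\sigma_p^2)\asymp\iota^{-2}$, which gives (A5). The other conditions follow directly from theirs. They also have $\Xi\ge n\sqrt d$, so Part 2 bounds the error by $\delta$ at all steps.

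In our units, their time is $\beta\tau\asymp e^{1/\kappa}$, and their proof takes this to exceed $\rho^{-2}$. In that case our time is $O(\rho^{-2})$, which is constant for fixed $\rho$. For still smaller $\rho$, they state the time $\rho^{-2}$ in a remark. There our bound is larger by the factor $\rho^{-C\kappa}$.

They also suggest, without a theorem, that overfitting is harmful for $\mathrm{SNR}^2\ll d^{-1/2}$. Our theorem places the threshold at $\mathrm{SNR}^2\asymp(nd)^{-1/2}$.

**High SNR.** Because $Q$ grows with $\kappa$, our assumptions do not contain all of their not-overfitting regime. The two regimes overlap, for example at $d=n^5$, $\kappa=\log\log n$ and $\rho=1/\log n$, with fixed $\sigma,\delta$, small $\eta$ and a small step size. On the overlap, the behavior they prove is temporary.

## B Preliminaries

### B.1 Notation

Replacing $(x,\nu,W,p,\alpha)$ by $(x/\sigma,\sigma\nu,\sqrt\sigma W,\sqrt\sigma p,\sigma\alpha)$ preserves all predictions, so we take $\sigma=1$. Put $\upsilon=\|\nu\|\|\mu\|$. We divide the loss by $\upsilon$ and multiply $\alpha$ by $\upsilon$, which preserves the iterates. Set

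$$h_0=d(\sigma_w^2+\sigma_p^2),\qquad \xi=\sqrt{n/d},\qquad B=Q^{1/8}\log(1/\rho).$$

Then $\beta=\alpha h_0/\xi^2$, $\sqrt\kappa=\xi\|\mu\|$ and $\Xi=\kappa^2/\xi^2$.

**From now on, $o(1)$ denotes a quantity bounded in absolute value by $C\bar\kappa^CQ^{-c}$, with constants independent of $C_*$.** We choose $C_*$ last. Such a quantity is then as small as required, even after multiplication by a fixed power of $\bar\kappa$. We write $o(x)=o(1)x$. The assumptions give

$$
n\xi B^3\le Q^{-1/8},\quad h_0^2\ge\xi,\quad \|\mu\|^{-1}\le\rho,\qquad
\rho B,\ \beta B,\ \alpha dh_0,\ h_0\sqrt\iota=o(1).\tag{1}
$$

For $\beta B$, use $\beta\le\Gamma/(Q^2n)$ and $\log(1/\rho)\le\log\|\mu\|\le\bar\kappa n$.

Let $\mathbf X\in\mathbb R^{nT\times d}$ have rows $x_{it}$, the training tokens. Write $\mathbf X=\sum_k\omega_k\mu_k^\top+\mathbf E$, where $\omega_k\in\{0,\rho,1\}^{nT}$ and $\mathbf E$ is the noise matrix. Call $a\in\mathbb R^{nT}$ *centered* if $\sum_ta_{it}=0$ for every $i$, and let

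$$U=\{\mathbf X^\top a:a\text{ centered}\}.$$

Decompose $W^\top p=q+q^\perp$ with $q\in U$ and $q^\perp\perp U$. The training attention probabilities $s_{it}$ depend only on $q$. For $v\in U$, put $\hat v=v/\xi$.

Define

$$
r_{it}=\frac{Y^{(i)}\nu^\top x_{it}}{\upsilon},\quad
\bar r_i=\sum_ts_{it}r_{it},\quad
\ell_i=\frac1{1+e^{\upsilon\bar r_i}},\quad
b_{it}=\ell_is_{it}(r_{it}-\bar r_i).
$$

The negative gradient of the loss in $q$ is $g=\mathbf X^\top b/n\in U$. Writing $+$ for the next step,

$$W^+=W+\alpha pg^\top,\qquad p^+=p+\alpha Wg.$$

We also write $\dot x=(x^+-x)/\beta$.

The index $*$ denotes token 1 in a clean example and token 2 in a noisy one. Put

$$\Delta_i=r_{i*}-\bar r_i,\qquad G_{it}=(x_{i*}-x_{it})^\top q.$$

Let $L$ be the normalized loss minus its value when $s_{i*}=1$ for all $i$.

### B.2 High-probability Events

Let $Z_\tau=[W(\tau)|_U,\ p(\tau)]$, written in an orthonormal basis of $U$.

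**Lemma B.1.** *With probability at least $1-\delta$:*

1. *In each class, the clean and noisy examples make up fractions $p_c=(1-\eta)/2+o(1)$ and $p_n=\eta/2+o(1)$ of the training set.*
2. *$\|\mathbf E\mu_k\|\le C\sqrt n\|\mu\|$, and*
$$K:=\frac{\mathbf X\mathbf X^\top}{d}=I+\frac\kappa n\sum_k\omega_k\omega_k^\top+E_K,\qquad\|E_K\|\le C\sqrt{\bar\kappa}\,\xi.$$
3. *$|\nu^\top\epsilon_{it}|\le C\|\nu\|\sqrt\iota$ and $x_{it}^\top W(0)^\top p(0)=o(1)$ for all $i,t$.*
4. *$\|Z_0^\top Z_0-\operatorname{diag}(d\sigma_w^2I,d\sigma_p^2)\|\le C\xi h_0$ and $\|W(0)\|\le C\sqrt{h_0}$.*
5. *If $\mu_k^\perp$ is the component of $\mu_k$ orthogonal to $U$, the projection of $W(0)\mu_k^\perp$ onto the range of $Z_0$ has norm at most $C\sqrt{\kappa h_0}$.*

*Proof.* Item 1 follows from Hoeffding's inequality and (A4).

For $m_1\ge m_2$, the singular values of an $m_1\times m_2$ standard Gaussian matrix lie within $\sqrt{m_2}+u$ of $\sqrt{m_1}$ with probability at least $1-2e^{-u^2/2}$ (Vershynin, 2012, Corollary 5.35). Apply this with $u=\sqrt n$ to $\mathbf E$ and $\mathbf E\mu_k$ and, conditionally on the data, to the rescaled $Z_0$ and $W(0)$. This gives items 2 and 4. The signal–noise terms in $K$ have norm at most $Cn\|\mu\|/d=C\sqrt\kappa\,\xi$.

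Given the data, $W(0)\mu_k^\perp$ is an isotropic Gaussian independent of $Z_0$, and $Z_0$ has rank at most $nT$. The projection in item 5 therefore has norm at most $C\sigma_w\|\mu\|\sqrt n\le C\sqrt{\kappa h_0}$.

Item 3 follows from scalar Gaussian tails. The initial logits are bounded by $C\sigma_w\|x_{it}\|\|p(0)\|\sqrt\iota\le Ch_0\sqrt{\bar\kappa\iota}$. A union bound completes the proof. ∎

We work on this event from now on and record its consequences. Put $c_k=\gamma_k/\upsilon\asymp1$. For an example of class $k$, with the upper sign for clean examples,

$$
\begin{gathered}
r_{i1}=\pm c_k+o(\rho),\qquad |r_{it}|\le C\rho\quad(t\ge2),\\
r_{i*}\ge c\rho,\qquad r_{i*}-r_{it}\ge c\rho\quad(t\ne*).
\end{gathered}\tag{2}
$$

Hence $\ell_i\asymp1$, and

$$
b_{i1}=\pm(1+o(1))c_k\ell_is_{i1}(1-s_{i1}),\qquad
b_{it}=\ell_is_{it}\big(\mp c_ks_{i1}+O(\rho)\big)\quad(t\ge2).\tag{3}
$$

Also $\frac12I\preceq K\preceq C\bar\kappa I$, so $\|x_{it}\|\le C\sqrt{\bar\kappa d}$. We have

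$$
L\asymp\frac1n\sum_i\Delta_i,\qquad \|b_i\|_1\le2\Delta_i,\qquad \|g\|\le C\sqrt{\bar\kappa d}\,L.\tag{4}
$$

Finally, for centered $a$ and $v=\mathbf X^\top a/d$, we have $\|\hat v\|^2=a^\top Ka/n$. Item 2 gives

$$
\mu_k^\top v=\frac\kappa n\langle\omega_k,a\rangle+O\Big(\frac{\rho\kappa\|a\|}{\sqrt n}\Big),\qquad
|\mu_k^\top v|\le C\kappa\|\hat v\|.\tag{5}
$$

## C Proof of Theorem 4.1

### C.1 Preliminary Lemmas

The first lemma is proved in Appendix D.1.

**Lemma C.1 (Factorized dynamics).** *Suppose $\|q\|L\le h_0$ at all steps up to $\tau$. At step $\tau$ there is a number $h=h_\tau$ such that:*

*(a) $0.9\max\{h_0,\|q\|\}\le h\le2(h_0+\|q\|)$, $\ h=h_0+\|q\|^2/h+O(\xi h)$, and $\|p\|^2\le2h$.*

*(b) With $\zeta_\tau=\alpha\langle q,g\rangle/h$ and an operator $E_\tau$ on $U$ of norm $O(\xi)$,*
$$q^+=(1+\zeta_\tau)q+\alpha h(I+E_\tau)g.$$

*(c) $\|q^+-q\|\le3\alpha h\|g\|$, every $G_{it}$ changes by $o(1)$, and $L^+\le L-\frac12\alpha h\|g\|^2$.*

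Define the accumulated coefficients and the signal logits by

$$a(\tau)=\beta\sum_{\tau'<\tau}b(\tau'),\qquad \lambda_k=\frac\kappa n\sum_{i\text{ of class }k}a_{i1}.$$

The vector $a$ is centered. Its entries and $\lambda_k$ change by $o(1)$ per step.

Order the tokens of example $i$ by decreasing score. For every initial segment $S$ of this order,

$$\sum_{t\in S}b_{it}=\ell_i\sum_{t\in S,\,u\notin S}s_{it}s_{iu}(r_{it}-r_{iu})\ge0.$$

Each $b_{it}$ is a difference of two such sums. Summing over time gives

$$\beta\sum_{\tau'<\tau}\|b_i(\tau')\|_1\le2T^2\|a_i(\tau)\|_\infty.\tag{6}$$

**Lemma C.2 (Reduced dynamics).** *Suppose $\|a\|_\infty\le B$ at all steps up to $\tau$. Then the hypothesis of Lemma C.1 holds up to $\tau$. At step $\tau$, for $i$ of class $k$,*

$$s_{it}=(1+o(1))\,\mathbb S(a_i+\lambda_ke_1)_t.\tag{7}$$

*Furthermore, $\|q-\mathbf X^\top a/d\|=o(\xi)$, $\ n\|q\|^2=o(h_0^2)$, and $\sum_{\tau'<\tau}|\zeta_{\tau'}|=o(1)$.*

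*Proof.* We prove by induction that $e=q-q(0)-\mathbf X^\top a/d$ has norm at most $d^{-1/2}$. Since $\|q(0)\|\le C\xi h_0$, this bound implies $\|q\|\le C\sqrt{\bar\kappa}\,\xi B$. By (1),

$$\|q\|^2/h_0^2\le C\bar\kappa\xi B^2=o(1/n).$$

So Lemma C.1 applies and gives $q^+-q=\alpha h_0(I+O(\bar\kappa\xi B^2))g$. Here $\alpha h_0g=\beta\mathbf X^\top b/d$, and (6) gives

$$\sum_{\tau'<\tau}\alpha h_0\|g\|\le C\sqrt{\bar\kappa}\,nB/\sqrt d.$$

Thus $\|e\|\le C\bar\kappa^{3/2}n\xi B^3/\sqrt d=o(d^{-1/2})$, which closes the induction. The same sum gives $\sum|\zeta_{\tau'}|\le C\bar\kappa nB^2/\sqrt d=o(1)$.

Entrywise, $\mathbf Xq=\mathbf Xq(0)+Ka+o(1)$. The initial logit differences are $o(1)$, and $\|E_Ka\|\le C\sqrt{\bar\kappa n}\,\xi B=o(1)$. The signal part of $(Ka)_{it}$ is $\lambda_k\mathbf 1\{t=1\}+O(\rho\kappa B)$. This proves (7). ∎

### C.2 Analysis of Signal Learning

Let $\tau_{\rm end}$ be the last step with $l(\tau)\le Q^{1/10}\log(1/\rho)$.

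**Lemma C.3.** *For each class $k$ there is a step $\tau^{(k)}$ with*
$$c\,e^{J_k\kappa}/\bar\kappa\le\beta\tau^{(k)}\le C\bar\kappa\,e^{J_k\kappa}$$
*such that the following hold for $\tau\le\tau_{\rm end}$.*

*(a) $\lambda_k\ge-C$ and $\|a\|_\infty+|\lambda_k|\le C(l(\tau)+\log\bar\kappa)\le B$. Clean examples have $s_{i1}\ge c$.*

*(b) For $\tau\le\tau^{(k)}$, all examples of class $k$ have $\|a_i\|_\infty\le C$.*

*(c) For $\tau\ge\tau^{(k)}$, we have $\lambda_k\le\vartheta\,l(\tau)+\log\bar\kappa+C$, where $\vartheta=\min\{C\kappa,1-c\}$.*

*Proof.* Fix a class and write $\lambda=\lambda_k$. In this proof $i$ ranges over its clean examples and $j$ over its noisy ones. Put $A_i=a_{i1}$ and $D_j=-a_{j1}$, with averages $A$ and $D$. By (3) these are nonnegative and nondecreasing, and

$$\lambda=\kappa(p_cA-p_nD).$$

Let $\chi=T/(T-1)$. For any example, let $\Lambda=\log(s_1/(1-s_1))$.

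We argue by induction, for both classes together, assuming that $\lambda\ge-C_1$ and $\|a\|_\infty\le B$ so far. The constant $C_1$ is chosen below. The constants in Step 1 do not depend on it.

**Step 1: basic estimates.** Clean examples satisfy $a_{it}\le0$ for $t\ge2$. Indeed, while this holds, (7) gives $s_{i1}\ge e^{-C_1}/(2T)$, and then (3) gives $b_{it}\le0$.

Noisy examples satisfy $a_{jt}\ge-D_j-1$ for $t\ge2$. Indeed, if $a_{jt}\le-D_j$, then

$$s_{jt}\le\min\{2e^{C_1}s_{j1},\,1-s_{j1}\}\le4e^{C_1}s_{j1}(1-s_{j1}).$$

In that case $b_{jt}\ge-C\rho s_{jt}\ge b_{j1}$, so $a_{jt}+D_j$ does not decrease. Since $a_j$ is centered, we also get $a_{jt}\le(T-1)D_j+T$.

Combine these facts with (7) and Jensen's inequality $\sum_{t\ge2}e^{a_t}\ge(T-1)e^{-a_1/(T-1)}$. For a constant $C_0>0$, and using (3) for the rates,

$$
\begin{aligned}
\lambda+A_i-C_0&\le\Lambda_i\le\lambda+\chi A_i+C_0,&\qquad \dot A_i&\asymp e^{-|\Lambda_i|},\\
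\lambda-TD_j-C_0&\le\Lambda_j\le\lambda-\chi D_j+C_0,&\dot D_j&\asymp e^{-|\Lambda_j|}.
\end{aligned}\tag{8}
$$

In particular,

$$\dot\lambda\le C\kappa e^{-\lambda},\qquad \dot A_i\le Ce^{-\lambda-A_i},\qquad \dot D_j\le Ce^{\lambda-\chi D_j}.\tag{9}$$

If a sequence has increments at most 1 and $\dot x\le Me^{-x}$ with $M\ge0$, then $e^x$ increases by at most $2\beta M$ per step. Hence

$$e^\lambda\le1+C\kappa\beta\tau,\qquad \|a\|_\infty\le C(l(\tau)+\log\bar\kappa+C_1)\le B/2.\tag{10}$$

This preserves the induction hypothesis on $a$. It remains to preserve the one on $\lambda$.

**Step 2: the case $\kappa\le\kappa_0$.** Take $C_1=1$ and $\tau^{(k)}=\lceil1/\beta\rceil$. By (10), $|\lambda|\le C\kappa\,l(\tau)$ at all steps up to $\tau$. Summing the bounds in (8) gives

$$\chi D_j\le(1+C\kappa)l(\tau)+C,\qquad \chi A_i\ge(1-C\kappa)l(\tau)-C.$$

Since $p_c-p_n\ge c$, a small $\kappa_0$ gives $\lambda\ge-C\kappa\ge-1/2$. This closes the induction and proves the lemma in this case.

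For the rest of the proof, $\kappa>\kappa_0$. By (A6), $p_n/p_c\le1/(9T)$.

**Step 3: examples initially move together.** Fix any constant $R$, and call a step *early* if $A+D\le R\log\bar\kappa$. Let $u$ be the largest difference between two coefficients $a_{mt}$ with $t\ge2$, both from clean examples of this class or both from noisy ones.

At early steps with $u\le1$, all examples have $s_1\ge\bar\kappa^{-C}$. By (3) and (7), the corresponding entries of $b$ have ratio $1+O(u)+o(1)$. Therefore

$$\dot u\le C(u+o(1))(\dot A+\dot D).$$

The discrete Grönwall inequality gives $u\le o(1)e^{C(A+D)}=o(1)$. So at early steps, $A_i=A+o(1)$, $D_j=D+o(1)$, and

$$\Lambda_i-\Lambda_j=x+o(1),\qquad x:=\chi(A+D).\tag{11}$$

We will choose constants in the order $R_1,R_2,C_1,R$, with $R\log2>R_2$.

**Step 4: a large signal logit decreases.** Suppose $A+D\ge R_1$. Step 3 and monotonicity give $\min_iA_i+\min_jD_j\ge R_1-1$.

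Suppose also that $\lambda\ge2TD+C_0$. At least half of the noisy examples have $D_j\le2D$, and hence $\Lambda_j\ge0$. By (8),

$$\dot D\ge ce^{-\lambda+\min_jD_j},\qquad \dot A\le Ce^{-\lambda-\min_iA_i}.$$

For a large constant $R_1\ge\log(1/\eta)$, we conclude that

$$A+D\ge R_1,\quad\lambda\ge2TD+C_0\quad\Longrightarrow\quad\dot\lambda\le-c\kappa(\dot A+\dot D).\tag{12}$$

Let $\tau^{(k)}$ be the first step with $A+D\ge R_1$ and $\lambda\le2TD+C_0$. When $A+D$ first reaches $R_1$, we have $\lambda\le\kappa(R_1+1)$. From then until $\tau^{(k)}$, the logit $\lambda$ is positive and (12) applies. Hence $A+D\le R_2$ up to $\tau^{(k)}$, for a constant $R_2$.

These steps are early, which proves (b) and $\lambda(\tau^{(k)})\le C$. After $\tau^{(k)}$, (12) gives $\lambda\le2TD+C_0+1$.

**Step 5: the lower bound at early steps.** It suffices to show $\dot\lambda\ge0$ whenever $\lambda\le-C_1+1$. For $C_1>1$, this condition implies $A\le D$.

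If $A+D\ge R_1$, then (8) gives

$$\dot A/\dot D\ge c\min\{e^{A+D},e^{-2\lambda}\}\ge1$$

for large $R_1$ and $C_1$.

If $A+D<R_1$, a large $C_1$ makes every $s_1$ in the class as small as we wish. Then $\ell_j\le1.1\ell_i$, and (11) gives $s_{j1}(1-s_{j1})\le1.1s_{i1}(1-s_{i1})$. By (3), $\dot D\le2\dot A$.

In both cases $\dot\lambda\ge0$. This fixes $C_1$, and constants may now depend on it.

**Step 6: the upper bound after $\tau^{(k)}$.** Put $l_0=\log(2+\beta(\tau-\tau^{(k)}))$ and $A_{\min}=\min_iA_i$.

If $A_{i'}-2A_i$ exceeds a large constant, (8) and $\lambda\ge-C_1$ give $\dot A_{i'}\le\dot A_i$. Thus $A\le2A_{\min}+C$ at all times. If $\lambda\ge0$, then $D\le CA$, so Step 4 gives $\lambda\le C(A_{\min}+1)$.

By (8), the sequence $y=\lambda+A_{\min}$ satisfies $\dot y\le C\bar\kappa e^{-y}$ and $y(\tau^{(k)})\le C$. So $y\le l_0+\log\bar\kappa+C$, and therefore

$$\lambda\le(1-c)l_0+\log\bar\kappa+C.\tag{13}$$

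Since $\kappa>\kappa_0$, this proves (c).

**Step 7: the lower bound at later steps.** A step that is not early comes after $\tau^{(k)}$. Summing (9) from $\tau^{(k)}$ and using (13) gives

$$A_i\le l_0+C,\qquad D_j\le2l_0+\log\bar\kappa+C.$$

For large $R$, it follows that $l_0\ge\frac14R\log\bar\kappa$.

By (8), $1\le C(e^\lambda+e^{TD_j})\dot D_j$. Summing from $\tau^{(k)}$ gives

$$\beta(\tau-\tau^{(k)})\le C\big(\bar\kappa e^{(1-c)l_0}D_j+e^{TD_j}\big).$$

For large $R$, the first term contributes at most half of the left side. So $D_j\ge l_0/T-C$ for every $j$.

Now suppose $\lambda\le0$. Then $A\le D/(9T)\le l_0/(4T)$, so at least half of the clean examples have $A_i\le l_0/(2T)$. By (8),

$$\dot A\ge ce^{-\chi l_0/(2T)},\qquad \dot D\le Ce^{-\chi l_0/T}.$$

For large $R$, this gives $\dot\lambda\ge0$. The induction is complete, and (a) follows from Step 1.

**Step 8: the size of $\tau^{(k)}$.** Up to $\tau^{(k)}$, we have $x\le2R_2$. With $\varrho=\dot D/\dot A$,

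$$\dot\lambda=\frac{\kappa}{2\chi}\Big(\frac1{1+\varrho}-\eta+o(1)\Big)\dot x.$$

Let $\psi(x)=1/(1+e^{\gamma_k+x})-\eta$. Direct integration gives

$$\frac1{2\chi}\int_0^\infty\max\{\psi(x),0\}\,dx=J_k.$$

The integrand vanishes for $x\ge\log(1/\eta)$. The increments of $x$ are $O(\beta)$, so the Riemann sums below have error $o(1)$, even after multiplication by $\kappa$.

*Upper bound.* If $\lambda\ge\log\bar\kappa$, every example in the class has $s_1\ge c$ and $1-s_1=O(1/\bar\kappa)$. By (3) and (11), $\varrho=e^{\gamma_k+x+O(1/\bar\kappa)}$. Hence

$$\dot\lambda\le\Big(\frac{\kappa\psi(x)}{2\chi}+C\Big)\dot x.$$

Summing from the last step at which $\lambda<\log\bar\kappa$ gives $\lambda\le J_k\kappa+\log\bar\kappa+C$. So $\dot A\ge ce^{-J_k\kappa}/\bar\kappa$ before $\tau^{(k)}$. Since $A\le R_2$, the step $\tau^{(k)}$ occurs before $\tau_{\rm end}$ and satisfies the stated upper bound.

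*Lower bound.* We always have $\ell_j/\ell_i\le e^{\gamma_k+o(1)}$. Also $\log(s_1(1-s_1))$ is 1-Lipschitz in $\Lambda$. So (11) gives $\varrho\le e^{\gamma_k+x+o(1)}$. Because $x(\tau^{(k)})\ge\log(1/\eta)$, the logit $\lambda$ reaches $J_k\kappa-1$ by step $\tau^{(k)}$. Finally, $\beta\tau^{(k)}\ge c$ because $\dot A+\dot D\le C$. Now (10) gives $e^{J_k\kappa}\le C\bar\kappa\beta\tau^{(k)}$. ∎

### C.3 Analysis of Token Selection

Define

$$\Phi_i=\frac{\Delta_i}{s_{i*}}=\sum_{t\ne*}(r_{i*}-r_{it})e^{-G_{it}}.$$

Call example $i$ *settled* if $\Phi_i\le c_1\rho$. By (2), a small constant $c_1$ ensures that a settled example is fitted and satisfies, for $t\ne*$,

$$G_{it}\ge1,\qquad -b_{it}\asymp(r_{i*}-r_{it})e^{-G_{it}},\qquad b_{i*}\asymp\Phi_i\asymp\Delta_i.\tag{14}$$

For a large constant $C_2$, let $\tau_{\rm fit}$ be the first step with

$$\beta\tau\ge C_2\bar\kappa e^{J\kappa}+(C_2\bar\kappa^2\rho^{-2})^{1/(1-\vartheta)}.$$

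Then $l(\tau_{\rm fit})\le C(\kappa+\log(1/\rho))=o(l(\tau_{\rm end}))$. Put $\beta_\tau=\alpha h_\tau/\xi^2=\beta h_\tau/h_0$.

**Lemma C.4.** *The hypothesis of Lemma C.1 holds at all steps, and every example is settled at every $\tau\ge\tau_{\rm fit}$. If $\mathcal P$ is the length of the path of $\hat q$ from $\tau_{\rm fit}$ to $\tau$, then*

$$L(\tau)\le Ce^{-c\mathcal P},\qquad 1/L(\tau)\ge c\beta(\tau-\tau_{\rm fit}).\tag{15}$$

*Proof.* **Step 1: the best token keeps enough attention.** Fix a noisy example of class $k$ and omit its index. Let

$$\bar\lambda=\vartheta\,l(\tau_{\rm fit})+\log\bar\kappa+C,$$

which bounds $\lambda_k$ on $[\tau^{(k)},\tau_{\rm fit}]$. For a large constant $C_3$, set $m_1=\bar\lambda+\log(1/\rho)+C_3$ and $m_t=C_3$ for $t\ge3$. Define

$$\Psi=\sum_{t\ne2}\varphi(a_t+m_t),\qquad \varphi(x)=\int_{-\infty}^x\min\{1,\max\{y,0\}\}\,dy.$$

Write $w_t=\varphi'(a_t+m_t)$ for $t\ne2$, and $w_2=0$. Then

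$$\sum_tw_tb_t=\ell\sum_{(t,u):\,w_t>w_u}(w_t-w_u)s_ts_u(r_t-r_u).$$

Fix $t$ with $w_t>0$. By (2), the term $u=2$ is at most $-c\rho\,w_ts_ts_2$. Every other $u$ in the sum has $w_u<1$, so $a_u\le1-m_u$. Since $a_2\ge0$, (7) gives $s_u\le Ce^{-C_3}s_2$ for $u\ge3$, and $s_u\le Ce^{-C_3}\rho s_2$ for $u=1$. By (2), each of these terms is at most $Ce^{-C_3}\rho\,w_ts_ts_2$. For large $C_3$ the whole sum is nonpositive.

Since $\varphi'$ is 1-Lipschitz, $\Psi^+\le\Psi+\beta^2\|b\|^2/2$. By (6), these increments total at most $C\beta B=o(1)$. Lemma C.3(b) bounds $\Psi(\tau^{(k)})$. It follows that $a_t\le\bar\lambda+\log(1/\rho)+C$ for $t\ge3$ throughout the interval, and hence

$$1/s_2\le C\big(1+\rho^{-1}e^{\bar\lambda-a_2}\big).$$

Because $\dot a_2=\ell s_2\Delta$, summing gives

$$\beta\sum_{\tau^{(k)}\le\tau<\tau_{\rm fit}}\Delta(\tau)\le C\big(l(\tau_{\rm fit})+\log\bar\kappa+\rho^{-1}e^{\bar\lambda}\big).$$

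Clean examples satisfy the same bound, because $\dot a_1=\ell s_1\Delta\ge c\Delta$.

For large $C_2$, both steps $\tau^{(k)}$ precede $\tau_{\rm fit}/4$. Each $\Delta_i$ then has average at most $CC_2^{-1/2}\rho/\bar\kappa$ over each of the intervals $[\tau_{\rm fit}/4,\tau_{\rm fit}/2]$ and $[\tau_{\rm fit}/2,\tau_{\rm fit})$.

The first interval and the monotonicity of $L$ give

$$\bar\kappa L\le CC_2^{-1/2}\rho\tag{16}$$

from $\tau_{\rm fit}/2$ onward, as long as Lemma C.1 applies. The second interval and the bound $1-s_{i*}\le C\Delta_i/\rho$ show that each example is settled at some step of $[\tau_{\rm fit}/2,\tau_{\rm fit})$.

**Step 2: settled examples stay settled.** By (4), $\|b\|\le\|b\|_1\le CnL$. Lemma C.1(b), Lemma B.1(2) and $n\xi=o(1)$ therefore give

$$G_{it}^+=(1+\zeta_\tau)G_{it}+\beta_\tau\big(b_{i*}-b_{it}+O(\bar\kappa L)\big).$$

Before $\tau_{\rm fit}$, Lemma C.2 gives

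$$|\zeta_\tau G_{it}|\le C\bar\kappa\beta_\tau L\,n\|q\|^2/h_\tau^2=o(\beta_\tau L).$$

When all examples are settled, $\zeta_\tau\ge0$, because $\langle q,g\rangle=\frac1n\sum_{i,t\ne*}(-b_{it})G_{it}\ge0$.

Consider either situation at a step after $\tau_{\rm fit}/2$. If $c_1\rho/2\le\Phi_i\le c_1\rho$, then (14) and (16), with $C_2$ large, show that every gap $G_{it}$ increases. If $\Phi_i<c_1\rho/2$, Lemma C.1(c) gives $\Phi_i^+\le c_1\rho$. So all examples are settled at $\tau_{\rm fit}$, and they remain settled while Lemma C.1 applies.

**Step 3: Lemma C.1 applies forever.** When all examples are settled,

$$\xi^2\|g\|^2=\frac{b^\top Kb}{n}\ge\frac1{2n}\sum_ib_{i*}^2\ge cL^2.$$

Lemma C.1(c) now gives both $L^+\le L-c\beta L^2$ and $L^+\le L(1-c\|\hat q^+-\hat q\|)$. These yield (15) at the next step. At that step,

$$\|q\|L\le C\big(\|q(\tau_{\rm fit})\|+\xi\mathcal P\big)e^{-c\mathcal P}=o(h_0).$$

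This closes the induction. ∎

### C.4 Analysis of Long-time Behavior

Let $q_*$ be the unique vector in $U$ whose gaps $(x_{i*}-x_{it})^\top q_*$ all equal 1. Write $q_*=\mathbf X^\top a^*/d$ with $a^*$ centered. Appendix D.2 proves

$$
\begin{gathered}
-a^*_{it}\asymp1\quad(t\ne*),\qquad
\|\hat q_*\|^2=\frac1n\sum_{i,t\ne*}(-a^*_{it})=\frac{T-1}T+O(\lambda_*)+o(1),\\
\mu_k^\top q_*=(1+o(1))\lambda_*,\qquad
\lambda_*:=\frac{\kappa(T-1-T\eta)}{2T+\kappa(T-1)}\asymp\frac{\kappa}{\bar\kappa}.
\end{gathered}\tag{17}
$$

In particular $\|\hat q_*\|\asymp1$. The multipliers $-a^*_{it}$ are positive, so $q_*$ is the max-margin token separator.

**Lemma C.5.** *Write $q=Mq_*+v$ with $v\perp q_*$. For all $\tau\ge\tau_{\rm end}$, we have $M\asymp l(\tau)$ and $\|\hat v\|=o(M)$.*

*Proof.* Let $\tau\ge\tau_{\rm fit}$. All sums run over $i$ and $t\ne*$. Put $\phi_{it}=-b_{it}>0$ and $\bar\phi=\frac1n\sum\phi_{it}\asymp L$. Then

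$$\langle q_*,g\rangle=\bar\phi,\qquad \langle q,g\rangle=\frac1n\sum\phi_{it}G_{it}.$$

Also $M$ is the average of the $G_{it}$ with weights proportional to $-a^*_{it}$, so $M\ge1$.

By (14), $G_{it}=-\log\phi_{it}+O(\log(1/\rho))$. Apply Jensen's inequality, first with weights proportional to $-a^*_{it}\asymp1$ and then with weights proportional to $\phi_{it}$. This gives

$$M\ge\log\frac1L-C\log\frac1\rho,\qquad \frac{\langle q,g\rangle}{\bar\phi}\le\log\frac1L+C\log\frac1\rho.$$

Subtracting, we obtain

$$\langle v,g\rangle\le CL\log(1/\rho).\tag{18}$$

The first inequality and (15) also give $M\ge l(\tau)/2$ for $\tau\ge\tau_{\rm end}$.

**Direction.** Lemma C.1(b) reads

$$\hat q^+=(1+\zeta_\tau)\hat q+\beta_\tau(I+E_\tau)\xi g.$$

By (4) and (A1), $\|E_\tau\xi g\|\le Q^{-1/3}L$. Since $h_\tau L\le Ch_0$, we also have $\beta_\tau\xi^2\|g\|^2=o(L)$. Projecting onto $q_*$ and its orthogonal complement, and using (18), gives

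$$M^+-(1+\zeta_\tau)M\asymp\beta_\tau L,\tag{19}$$

$$\|\hat v^+\|^2\le(1+\zeta_\tau)^2\|\hat v\|^2+2(1+\zeta_\tau)\beta_\tau L\big(C\log(1/\rho)+Q^{-1/3}\|\hat v\|\big).\tag{20}$$

Put $y=Q^{-1/20}$ and $\Theta=\prod_{\tau_{\rm fit}\le\tau'<\tau}(1+\zeta_{\tau'})\ge1$. Define

$$N=yM+N_0\Theta,\qquad N_0=\bar\kappa^{C_4}\log(1/\rho)/y.$$

For a large constant $C_4$, Lemmas C.2 and C.3 give $\|\hat q(\tau_{\rm fit})\|\le N_0$. By (19),

$$(N^+)^2\ge(1+\zeta_\tau)^2N^2+2(1+\zeta_\tau)\beta_\tau L\,cyN.$$

Moreover $cyN\ge C\log(1/\rho)+Q^{-1/3}N$. Comparing with (20), induction gives $\|\hat v\|\le N$ for all $\tau\ge\tau_{\rm fit}$.

By (19), $M/\Theta$ is nondecreasing. At $\tau_{\rm end}$, Lemma C.2 gives $\Theta\le2$. So for $\tau\ge\tau_{\rm end}$,

$$\|\hat v\|/M\le y+4N_0/l(\tau_{\rm end})=o(1).$$

**Upper bound on $M$.** For $\tau\ge\tau_{\rm end}$, (18) gives $\langle q,g\rangle\le CLM$. Since $h_\tau\ge0.9\|q\|$,

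$$\zeta_\tau\le2\beta_\tau\langle q,g\rangle/\|\hat q\|^2\le C\beta_\tau L/M.$$

Also $\beta_\tau\le C\beta(1+\mathcal P)$ and $\mathcal P\ge\|\hat q\|-N_0\ge cM$. By (15) and (19),

$$M^+-M\le C\beta_\tau L\le C\beta e^{-cM}.$$

Finally, (7) and Lemma C.3(a) give $M\le\max G_{it}\le Cl(\tau_{\rm end})$ at step $\tau_{\rm end}$. Summing from that step gives $M\le Cl(\tau)$. ∎

### C.5 Proof of the Main Theorem

**Training data.** By (2), an example with $s_{i1}\ge c$ is assigned its true class. By Lemma C.3 and (7), this applies to every clean example up to $\tau_{\rm end}$, and to every noisy example of class $k$ up to $\tau^{(k)}$. By Lemma C.4, all examples are fitted from $\tau_{\rm fit}\le\tau_{\rm end}$ onward.

We have $2/(1-\vartheta)\le2+C\min\{\kappa,1\}$. Also $\bar\kappa\le3$ if $\kappa\le1$, and $\bar\kappa\le1/\rho$ always. So $\beta\tau_{\rm fit}$ is at most the time stated in Part 1.

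**Generalization.** Training does not change $W$ on $U^\perp$, and $p$ stays in the range of $Z_0$. Lemma B.1(4)–(5) and Lemma C.1(a) therefore give

$$\|q^\perp\|\le C\sqrt{h_0h_\tau},\qquad |\mu_k^\top q^\perp|\le C\sqrt{\kappa h_0h_\tau}.$$

By the inequality of arithmetic and geometric means and (A5),

$$\sqrt{h_0h_\tau}\le C\big(\sqrt Q\,h_0+\|q\|/\sqrt Q\big)=o\big(\iota^{-1/2}+\|q\|\big).$$

Put $S=\|W^\top p\|$ and $u_k=\mu_k^\top W^\top p$. For $\tau\le\tau_{\rm end}$, Lemmas C.2 and C.3 and (5) give

$$S=o(\iota^{-1/2}),\qquad u_k=\lambda_k+o(1)\ge-C,\qquad \rho u_k=o(1).\tag{21}$$

For $\tau\ge\tau_{\rm end}$, use Lemma C.5, (5), (17) and $\sqrt\kappa\,\xi=\kappa/\|\mu\|$. They give

$$S=(1+o(1))\,\xi M\|\hat q_*\|+o(\iota^{-1/2}),\qquad u_k=(1+o(1))\lambda_*M+o(1).\tag{22}$$

Take a fresh example of class $k$. Its logits $z_t=x_t^\top W^\top p$ are independent Gaussians with variance $S^2$. Their means are $u_k$, $\rho u_{-k}$, $\rho u_k$ and $0$ for the four token types.

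Outside an event of probability $\delta/(2n)$, its scores $r_t=k\nu^\top x_t/\upsilon$ satisfy

$$r_1\asymp1,\qquad r_2\le-c\rho,\qquad |r_t|\le C\rho\quad(t\ge2).\tag{23}$$

*Upper bound.* Under (23), an error requires $z_t-z_1\ge\log(1/\rho)-C$ for some $t\ge2$. Each $z_1-z_t$ has mean at least $-C$ and variance $2S^2$.

If $S\le\iota^{-1/2}$, this event has probability at most $Te^{-3\iota}\le\delta/(2n)$.

Otherwise $\tau>\tau_{\rm end}$ and $S\asymp\xi M\asymp\xi\,l(\tau)$. Each $z_1-z_t$ then has mean at least $\lambda_*M/2-1$, so the event has probability at most

$$T\exp\Big(-c\frac{\lambda_*^2}{\xi^2}-c\frac{l_*^2}{l(\tau)^2}\Big).$$

For $\kappa\le1$, we have $\lambda_*^2/\xi^2\asymp\Xi$. For $\kappa>1$, we have $\lambda_*^2/\xi^2\ge cd/n$, and the bound is at most $\delta/(2n)$. This proves Part 2.

*Lower bound.* If $l(\tau)\ge Cl_*$, then $\tau\ge\tau_{\rm end}$, and (22) gives $S\ge\log(1/\rho)$ and $|u_k|\le C(1+\sqrt\Xi)S$.

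Consider the event that the standardized noise in $z_2$ exceeds a large multiple of $1+\sqrt\Xi$ while the noise in every other logit is negative. It has probability at least $ce^{-C\Xi}$. On this event $z_2-z_t\ge2S$ for all $t\ne2$, so $1-s_2\le T\rho^2$. Under (23), the prediction is then wrong. This proves the first claim of Part 3.

*Limiting error.* Choose $\Xi_\varepsilon$ so that, for $\Xi\ge\Xi_\varepsilon$, both $\mathcal R(\theta)$ and the bound in Part 2 are at most $\varepsilon$. This is possible because $\delta/n\le1/Q$.

Now let $\Xi\le\Xi_\varepsilon$, and allow constants to depend on $\varepsilon$. Then $\kappa=\xi\sqrt\Xi=o(1)$. As $\tau\to\infty$ we have $S\to\infty$, and (17) and (22) give $u_k/S=\theta+o(1)$.

Write $q=\mathbf X^\top\tilde a/d$, so that $\|\tilde a\|\le C\sqrt d\,\|q\|$. By (2), $\|\mathbf X\nu\|\le C\upsilon\sqrt n$. Hence

$$|\nu^\top q|\le C\upsilon\xi\|q\|=C\sqrt\kappa\,\|\nu\|\|q\|.$$

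Also $\|q^\perp\|=o(S)$ for large $\tau$. So the correlation between the logit and the score of a fresh token is $o(1)$.

The joint Gaussian law of $(z_t/S,r_t)_{t\le T}$ is therefore within total variation distance $o(1)$ of the following law. The scores keep their distribution, and the normalized logits are independent of them and distributed as $(\theta+g_1,g_2,\dots,g_T)$.

Under this law, as $S\to\infty$, the signed output converges almost surely to the score of the token with the largest logit. That score is negative with probability:

- $o(1)$ for the relevant and weakly relevant tokens;
- $1-o(1)$ for the confusing token;
- $1/2$ for an irrelevant token.

The tokens $2,\dots,T$ are equally likely to have the largest logit. The limiting error is thus $\mathcal R(\theta)+o(1)$. Taking $C_*$ large completes the proof. ∎

## D Technical Calculations

### D.1 Proof of Lemma C.1

We argue by induction on $\tau$. On $U\oplus\mathbb R$, let $e$ be the last basis vector, and set

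$$H=I-2ee^\top,\qquad V_\tau=\begin{pmatrix}I&\alpha g\\ \alpha g^\top&1\end{pmatrix},\qquad \Pi_\tau=V_0\cdots V_{\tau-1}.$$

Gradient descent gives $Z_\tau=Z_0\Pi_\tau$. Write $\sqrt{h_0}\,\Pi_\tau^\top e=(u,z)\in U\oplus\mathbb R$, and define $h=h_\tau=z^2$. We include the bound $\|\Pi_\tau\|^2\le6h_\tau/h_0$ in the induction.

**Approximate conservation.** Direct multiplication gives

$$V_\tau HV_\tau-H=\alpha^2\operatorname{diag}(-gg^\top,\|g\|^2).$$

Let $\Pi=\Pi_\tau$ and $F=\Pi H\Pi^\top$. The descent inequality at earlier steps gives

$$\|F-H\|\le\sum_{\tau'<\tau}\alpha^2\|g(\tau')\|^2\|\Pi_{\tau'}\|^2\le\frac{12\alpha L(0)}{h_0}\le\xi.$$

So $F$ and $\Pi$ are invertible, $\Pi^\top F^{-1}\Pi=H$, and $\|F^{-1}-H\|\le2\xi$. Consequently,

$$\|\Pi^\top H\Pi-H\|\le2\xi\|\Pi\|^2.$$

The identity $e^\top Fe=(\|u\|^2-h)/h_0$ gives

$$h=\|u\|^2+(1+O(\xi))h_0.$$

Next, $\Pi^\top\Pi=\Pi^\top H\Pi+2\Pi^\top ee^\top\Pi$ gives $(1-2\xi)\|\Pi\|^2\le1+4h/h_0$. This proves $\|\Pi\|^2\le6h/h_0$.

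**The update.** Put $w=d\sigma_w^2$. Lemma B.1(4) says that $Z_0^\top Z_0=wH+h_0ee^\top+O(\xi h_0)$. Multiplying by $\Pi^\top$ and $\Pi$ gives, in operator norm,

$$
\begin{pmatrix}(W|_U)^\top W|_U&q\\q^\top&\|p\|^2\end{pmatrix}
=\begin{pmatrix}wI+uu^\top&zu\\zu^\top&h-w\end{pmatrix}+O(\xi h).
$$

Since $\|u\|\le|z|$, we get $\|q\|\le(1+O(\xi))h$ and $uu^\top=qq^\top/h+O(\xi h)$. This proves (a). It also gives

$$(W|_U)^\top W|_U+\|p\|^2I=hI+qq^\top/h+O(\xi h).$$

The exact update is

$$q^+=q+\alpha\big((W|_U)^\top W|_U+\|p\|^2I\big)g+\alpha^2\langle q,g\rangle g.$$

By (4) and (A3), $\alpha\|g\|\le\xi$, so the last term can be absorbed into $E_\tau$. This proves (b) and the bound on $\|q^+-q\|$.

**Descent.** The hypothesis and (a) give $hL\le Ch_0$. By (4), each $x_{it}^\top q$ changes by at most $C\bar\kappa\alpha d\,hL=o(1)$.

The quantity $\Delta_i=\sum_ts_{it}(r_{i*}-r_{it})$ is a nonnegative combination of softmax probabilities. Its first and second derivatives in the logits are therefore $O(\Delta_i)$, and it changes by a factor $1+o(1)$ along the step. So the Hessian of $L$ in $q$ has norm at most $C\bar\kappa dL$ along the step. Since $\zeta_\tau\langle q,g\rangle\ge0$, Taylor's formula gives

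$$L^+\le L-\alpha h\|g\|^2\big(1-C\xi-C\bar\kappa\alpha d\,hL\big)\le L-\tfrac12\alpha h\|g\|^2.$$

This proves (c). ∎

### D.2 Proof of (17)

Let $z^*_i=e_*-\mathbf 1/T\in\mathbb R^T$. The gaps of $q_*$ all equal 1 exactly when $Ka^*-z^*$ is constant within each example. Since $K\succeq I/2$, there is a unique centered solution $a^*$. It satisfies $a^{*\top}Ka^*=\langle a^*,z^*\rangle$. Therefore

$$\|a^*\|\le2\sqrt n,\qquad \|\hat q_*\|^2=\frac1n\sum_{i,t\ne*}(-a^*_{it}).$$

Put $\lambda_k^*=\frac\kappa n\langle\omega_k,a^*\rangle=O(\kappa)$. Both $\|E_Ka^*\|$ and $\rho\lambda_k^*$ are $o(1)$. So for $i$ of class $k$,

$$a_i^*=z_i^*-\lambda_k^*(e_1-\mathbf 1/T)+o(1).\tag{24}$$

Substituting this into the definition of $\lambda_k^*$ gives

$$\frac{\lambda_k^*}{\kappa}=\frac{(T-1)p_c-p_n}{T}-\lambda_k^*(p_c+p_n)\frac{T-1}{T}+o(1).$$

Solving and using Lemma B.1(1), we find $\lambda_k^*=(1+o(1))\lambda_*$. By (5), $\mu_k^\top q_*=(1+o(1))\lambda_*$ as well.

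Finally, (24) gives, for $t\ne*$,

$$-a^*_{it}=\frac{1-\lambda_*}{T}+\lambda_*\mathbf 1\{t=1\}+o(1).$$

Since $0<\lambda_*\le1-\eta$, these numbers are bounded above and below by positive constants. Summing them gives the stated value of $\|\hat q_*\|^2$. ∎
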